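# Regenerating Braking Energy without Breaking Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A braking train can feed a departing train, but its passengers then miss that departure. We ask how much brake-traction overlap a station with $n$ trains can achieve while keeping all prescribed connections, and what further overlap costs. We work in the PESP-Passenger-Energy model of Roth, Jäger, Lindner, and Schöbel. For identical trains, the number of unused braking phases is exactly the directed pathwidth of the transfer digraph plus one. For arbitrary trains and transfer graphs of treewidth less than $k$, the loss is at most $O(\sqrt{nk}\log(2n/k))$ phases. The square root is necessary, already on a path, and the logarithm disappears if each train has equal braking and acceleration times. For long periods, the Pareto front obeys a quadratic law for every demand: up to lower-order terms, half of the overlap costs at most a quarter of the travel time.

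## 1 Introduction

The energy of a braking train is best used by a train that accelerates nearby. At a transfer station this conflicts with the interests of the passengers, because the accelerating train has left when the braking train opens its doors.

Roth, Jäger, Lindner, and Schöbel [RJLS26] analyze the two ends of this trade-off. If all trains meet, as in their Basel solution structure, every connection works and no energy is reused. If the trains pass one after another along a suitable Hamiltonian path, at most one braking phase is lost, but no two trains meet.

Usually, however, not all pairs of trains need to meet. Consider four trains whose passengers change, in both directions, along the cycle $1,2,3,4$. Trains 2 and 4 can wait while train 1 leaves and train 3 arrives. This synchronizes one pair and keeps every connection. If nobody changes between 4 and 1, then train 4 can arrive while train 2 leaves, which synchronizes a second pair. This leads to our question:

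> *How much overlap can be achieved without breaking a connection, and how fast does the travel time grow beyond that point?*

**Our contribution.**

1. For identical trains, we express the answer through the directed pathwidth. It follows that the bicriteria problem is NP-hard even at stations where each single objective is trivial.
2. Our main result concerns trains with different acceleration and braking times. If the transfer graph has treewidth less than $k$, a randomized polynomial-time algorithm loses only $O(\sqrt{nk}\log(2n/k))$ phases. We prove a lower bound of $\Omega(\sqrt{nk})$, and a matching upper bound when the two times agree for each train. Limiting all dwell and transfer times to about $R$ times the sum of a minimum transfer time and a braking time costs only a further fraction $1/(R+1)$ of the overlap.
3. We prove a quadratic law for the Pareto front of every instance. For identical trains, it is the only restriction on initial segments of the front.

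**Structure of the paper.** Section 2 reviews related work. Section 3 reduces the question to one about matchings, and Section 4 summarizes the answers. Sections 5 and 6 treat uniform and mixed fleets. Section 7 studies the Pareto front, and Section 8 concludes.

## 2 Literature

The Periodic Event Scheduling Problem (PESP) is due to Serafini and Ukovich [SU89]. Wang, Zhu, and Corman [WZC22] combine brake-traction overlap with passenger objectives when adjusting periodic timetables. Our model comes from Jäger, Roth, and Schöbel [JRS24] and from its extension [RJLS26], which is the closest earlier work. The guarantees there concern one objective at a time, and the trade-off is studied computationally.

Matchings that must not close an alternating cycle are classical in the folding of programmable logic arrays, see Hachtel, Newton, and Sangiovanni-Vincentelli [HNS82]. Möhring [Möh90] surveys their relation to pathwidth and to bicliques. Section 5 carries these ideas over to timetables, and we claim only the application there. We know of no earlier counterpart to Sections 6 and 7.

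Pairing items of similar size under order constraints also occurs in Shor's analysis of online bin packing [Sho86], where the order is random. In the re-pairing game of Chistikov and Vyalyi [CV20], the order can be chosen, but there are only two item types. Our proofs use the linear grouping of Fernandez de la Vega and Lueker [FL81]. They also use a randomized form of the rounding method of Beck and Fiala [BF81], as applied to intervals by Bohus [Boh90].

## 3 Problem Description

### 3.1 Preliminaries

A *one-station network* has an integer period $T$ and $n$ trains, each with an arrival event and a departure event. The set $A$ of *passenger activities* consists of arcs $ij$ from arrivals $i$ to departures $j$. It contains the waiting activity of every train and an arbitrary set of transfer activities. Each $a\in A$ has an integer lower bound $l_a\ge0$ and carries $w_a>0$ passengers. We put $l^{\max}=\max_a l_a$ and $w(F)=\sum_{a\in F}w_a$.

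A timetable $\pi$ maps the events to $\mathbb Z_T$. The *tension* $x_a$ of $a=ij$ is the least integer $x_a\ge l_a$ with $x_a\equiv\pi_j-\pi_i \pmod T$. The *travel time* is $\sum_{a\in A}w_ax_a$. All activities are free, that is, without upper bounds, unless we impose a bound explicitly.

Each event $e$ has a positive integer *phase length* $t_e$. This is the acceleration time of a departure or the braking time of an arrival. Let $\hat t=\max_e t_e$. There is an *energy arc* $ji$ from every departure $j$ to every arrival $i$, and we assume $t_j+t_i<T$. This arc has weight $\rho_{ji}=\min\{t_j,t_i\}$, tension $x_{ji}=(\pi_i-\pi_j)\bmod T$, and overlap
$$\max\{0,\min\{x_{ji},\ \rho_{ji},\ t_j+t_i-x_{ji}\}\},$$
see [RJLS26, Lemma 3.2].

A *solution* is a timetable together with a matching $M$ of energy arcs, and its overlap is the sum over $M$. Let $W$ be the maximum weight of a perfect matching of energy arcs. This is the maximum overlap when passengers are ignored [RJLS26, Theorem 6.4].

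The fleet is *uniform* if all acceleration times agree and all braking times agree. Then all energy arcs have the same weight, which we call $t$. The *transfer digraph* $D$ has the trains as vertices and an arc $\ell\ell'$ for each transfer from train $\ell$ to train $\ell'$. Its underlying undirected graph is the *transfer graph* $G$. Transfers are *symmetric* if the reverse of each arc of $D$ is also in $D$.

We will repeatedly use *linear grouping*. Sort some numbers in $[0,\hat t]$, cut the list into classes of size at most $g$, and round each number down to the minimum of its class. The sum decreases by at most $(g-1)\hat t$, since the ranges of the classes have total length at most $\hat t$.

### 3.2 Keeping Connections

For $U\ge l^{\max}$, let $\mathrm{opt}(U)$ be the maximum overlap subject to $x_a\le U$ for all $a\in A$. For $z\le W$, let $Y(z)$ be the minimum travel time subject to an overlap of at least $z$. The function $Y$ describes the Pareto front. Both quantities are governed by objects that depend neither on $T$ nor on the lower bounds.

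**Definition 3.1.** A *plan* is a pair $(M,F)$ of a matching $M$ of energy arcs and a set $F\subseteq A$ of *broken* activities such that $(A\setminus F)\cup M$ has no directed cycle. It has weight $\rho(M)$ and cost $w(F)$. Its *depth* is the largest number of arcs of $M$ on a directed path in $(A\setminus F)\cup M$.

A matching $M$ is *acyclic* if $(M,\emptyset)$ is a plan. The *connection-preserving overlap* $\Phi$ is the maximum weight of an acyclic matching. For $z\le W$, let $f(z)$ be the minimum cost of a plan of weight at least $z$.

Thus $f(z)=0$ if and only if $z\le\Phi$. Directed cycles alternate between $A$ and $M$. Hence $(M,F)$ is a plan if and only if $M$ can be numbered $j_1i_1,\dots,j_mi_m$ so that
$$F\supseteq\{i_rj_s\in A\mid s\le r\}.\tag{1}$$

### 3.3 Plans and Timetables

For an integer $R\ge0$, put $U_R=l^{\max}+R\,(l^{\max}+\hat t)$.

**Lemma 3.2.** *For a plan $(M,F)$ of depth at most $R$, one can compute in polynomial time a timetable with overlap $\rho(M)$ and $x_a\le U_R$ for all $a\in A\setminus F$. Its travel time is at most $T\,w(F)+U_R\,w(A)$.*

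*Proof.* Let $\gamma=l^{\max}+\hat t$. Let $\sigma(e)\le R$ be the largest number of arcs of $M$ on a path in $(A\setminus F)\cup M$ that ends in $e$. Schedule each departure $j$ at time $\sigma(j)\gamma+l^{\max}$ and each unmatched arrival at time 0. For $ji\in M$, schedule $i$ exactly $\rho_{ji}$ after $j$, which gives overlap $\rho_{ji}$.

Since $\sigma(i)=\sigma(j)+1$ for $ji\in M$, every arrival $i$ lies in $[0,\sigma(i)\gamma]$. For $ij\in A\setminus F$ we have $\sigma(i)\le\sigma(j)$, so the time difference lies in $[l^{\max},U_R]$. After reducing all times modulo $T$, the tension is at most this difference. Activities in $F$ have tension less than $T+l^{\max}$. ∎

The depth can always be made small at a modest loss.

**Lemma 3.3.** *For every plan $(M,F)$ and every $R\ge0$, there is a plan $(M',F)$ of depth at most $R$ with $\rho(M')\ge\rho(M)-3n\hat t/\sqrt{R+1}$. For a uniform fleet, one can achieve $\rho(M')\ge\frac R{R+1}\rho(M)$.*

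*Proof.* Number $M$ as in (1) and let $b=\lfloor m/(R+1)\rfloor$. Group its arcs by weight into at most $q$ classes of size at most $\lceil m/q\rceil$. Match $j_s$ to $i_r$, where $r$ is the $b$-th index after $s$ within the same class, if this index exists. Each class loses at most $b$ arcs, and each new arc weighs at least the minimum of its class.

By (1), the index intervals $[s,r]$ of the new arcs along a directed walk are disjoint and increasing. Each contains at least $b+1$ indices. Hence there is no cycle, and the depth is at most $m/(b+1)<R+1$.

For a uniform fleet, take $q=1$. In general, the loss is at most $m\hat t\,(1/q+q/(R+1))$, and we take $q=\lceil\sqrt{R+1}\,\rceil$. ∎

**Theorem 3.4.** *The following hold for every period $T$.*

(a) *$\mathrm{opt}(U_R)\ge\Phi-3n\hat t/\sqrt{R+1}$. For a uniform fleet, $\mathrm{opt}(U_R)\ge\frac R{R+1}\Phi$.*

(b) *$\mathrm{opt}(U)\le\Phi+W(U+2\hat t)/T$.*

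(c) *$\mathrm{opt}(U)=\Phi$ whenever $U\ge U_n$ and $T\ge n(U+2\hat t)$.*

(d) *$T f(z)-2\hat t\,w(A)\le Y(z)\le T f(z)+U_n\,w(A)$.*

*Proof.* Lemmas 3.2 and 3.3 give (a). Every plan has depth at most $n$, so Lemma 3.2 also gives "$\ge$" in (c) and the upper bound in (d).

Now consider any solution $(M,\pi)$, and delete the arcs without overlap. Then $0<x_{ji}<2\hat t$ on $M$, and the overlap is at most $\rho(M)$. For a passenger activity $a$ leaving the head of an arc $ji\in M$, define
$$S_a=\{\pi_j+1,\dots,\pi_j+x_{ji}+x_a\}\subseteq\mathbb Z_T .$$
The tensions on a directed cycle in $A\cup M$ sum to a positive multiple of $T$. Hence the sets $S_a$ along the cycle cover $\mathbb Z_T$.

Choose $\theta\in\mathbb Z_T$ uniformly at random. With $F=\{a\mid\theta\in S_a\}$, the pair $(M,F)$ is a plan of expected cost at most $\sum_a w_a(x_a+2\hat t)/T$. This completes (d).

Suppose now that $x_a\le U$ on $A$. Delete each $ji\in M$ with $\theta\in\{\pi_j+1,\dots,\pi_j+U+2\hat t\}$. This destroys all cycles and deletes each arc with probability at most $(U+2\hat t)/T$, proving (b). Finally, the tensions on a cycle would sum to less than $n(U+2\hat t)$. Under the assumption of (c), $M$ itself is therefore acyclic. ∎

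By (a) and (b), $\mathrm{opt}(U)$ differs from $\Phi$ by a small fraction of $n\hat t$ whenever $l^{\max}+\hat t\ll U\ll T$, regardless of the number of trains. By (d), $Y(z)/T\to f(z)$ as $T\to\infty$, and the travel time stays bounded exactly for $z\le\Phi$.

## 4 Overview of the Loss

The table shows how much of the overlap $W$ is lost by keeping all connections. Without transfers, $\Phi$ is the maximum weight of a Hamiltonian path through all waiting activities, so the first row is the known guarantee.

| Fleet | Transfers | Loss $W-\Phi$ | Reference |
|---|---|---|---|
| arbitrary | none | at most $\hat t$ | [RJLS26, Theorem 6.13] |
| uniform | arbitrary | exactly $(\mathrm{dpw}(D)+1)\,t$ | Theorem 5.2 |
| acceleration equals braking | treewidth $<k$ | $\Theta(\hat t\sqrt{nk})$ in the worst case | Theorems 6.2 and 6.6 |
| arbitrary | treewidth $<k$ | $O(\hat t\sqrt{nk}\log(2n/k))$ | Theorem 6.3 |

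## 5 Uniform Fleets

A *layout* assigns to each train $\ell$ a closed interval $[\alpha_\ell,\beta_\ell]$ such that $\alpha_\ell\le\beta_{\ell'}$ for every arc $\ell\ell'$ of $D$. Its *load* is the largest number of intervals with a common point. The minimum load minus one is the *directed pathwidth* $\mathrm{dpw}(D)$, see [Bar06]. For symmetric transfers, the condition says that adjacent trains have intersecting intervals, so $\mathrm{dpw}(D)$ is the pathwidth of $G$.

The energy arc from the departure of $\ell$ to the arrival of $\ell'$ is *forward* if $\beta_\ell<\alpha_{\ell'}$.

**Lemma 5.1.** *A matching is acyclic if and only if all its arcs are forward in some layout. This layout can be chosen with distinct endpoints.*

*Proof.* If $M$ is acyclic, use the positions of the events in a topological order of $A\cup M$. Conversely, give arrivals their value $\alpha$ and departures their value $\beta$. These values do not decrease along $A$ and strictly increase along $M$. ∎

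An acyclic matching $M$ and the waiting activities partition the trains into $n-|M|$ paths, which we call *chains*. In the layout of Lemma 5.1, the intervals along a chain are disjoint and increasing.

**Theorem 5.2.** *For a uniform fleet, $\Phi=(n-1-\mathrm{dpw}(D))\,t$.*

*Proof.* An acyclic matching $M$ yields a layout of load at most $n-|M|$. Conversely, intervals of load $c$ can be partitioned into $c$ families of disjoint intervals. Joining consecutive members of each family gives $n-c$ forward arcs. ∎

The hardness of the bicriteria problem in [RJLS26] is inherited from the travel time objective. In the next result, a Basel timetable minimizes the travel time and every perfect matching attains the maximum overlap [RJLS26, Proposition 5.3 and Theorem 6.4]. The difficulty lies in the trade-off alone.

**Corollary 5.3.** *Deciding whether $Y(z)\le K$ is strongly NP-hard, even if all lower bounds, weights, and phase lengths equal 1, transfers are symmetric, and $G$ is planar with maximum degree three.*

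*Proof.* Computing the pathwidth of such graphs is NP-hard [MS88, Kin92]. Put $K=(2n+1)|A|$ and $T=K+2|A|+1$. By Theorem 3.4(d), $Y(z)\le K$ if and only if $f(z)=0$. By Theorem 5.2, this means that $G$ has pathwidth at most $n-1-z$. ∎

## 6 Mixed Fleets

For mixed fleets, the directed pathwidth no longer controls the loss. Let half of the trains have braking time 2 and acceleration time 1, and let the other half have the opposite values. Add all transfers from the first half to the second. Then $\mathrm{dpw}(D)=0$ and $W=3n/2$. Each energy arc of weight 2 forms a cycle with a transfer, so $\Phi\le n$.

We show that the treewidth of $G$ does control the loss. Throughout this section, we are given a tree decomposition of $G$ with bags of size at most $k\le n$.

### 6.1 Separator Levels

In every tree decomposition of a graph, deleting a suitable bag leaves only components with at most half of the vertices [RS86]. We apply this recursively.

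Put $L=\lceil\log_2(n/k)\rceil$ and $s_h=k2^{L-h}$, so that $n\le s_0<2n$ and $s_L=k$. We partition the trains into *levels* $X_0,\dots,X_L$. An *$h$-block* is a component of $G-(X_0\cup\dots\cup X_{h-1})$. For $h<L$, the level $X_h$ consists of one separator as above from each $h$-block with more than $s_{h+1}$ trains. The level $X_L$ consists of all remaining trains.

The *parent* of an $h$-block is the $(h-1)$-block containing it. The *block of a train* in $X_h$ is the $h$-block containing that train.

**Lemma 6.1.** *Let $0\le g\le h\le L$.*

(a) *An $h$-block has at most $s_h$ trains, and at most $k$ of them lie in $X_h$.*

(b) *A $g$-block contains at most $k2^{h-g+1}$ trains of $X_h$, and $|X_h|\le k2^{h+1}$.*

(c) *Give each block an interval contained in that of its parent, and give each train the interval of its block. The result is a layout.*

*Proof.* Part (a) follows by induction on $h$.

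For (b), note that a $g$-block has at most $s_g$ trains and that $G$ has at most $s_0$. This settles $h=L$. For $h<L$, each $h$-block meeting $X_h$ has more than $s_{h+1}$ trains. Fewer than $2^{h-g+1}$ such blocks fit into a set of size $s_g$.

For (c), let $\ell\in X_g$ and $\ell'\in X_h$ be adjacent. Then the block of $\ell$ contains the block of $\ell'$, so their intervals intersect. ∎

### 6.2 Special Case: Equal Acceleration and Braking Time per Train

**Theorem 6.2.** *If both events of each train $\ell$ have the same phase length $t_\ell$, then $W-\Phi=O(\hat t\sqrt{nk})$.*

*Proof.* Here $W=\sum_\ell t_\ell$. Choose the intervals in Lemma 6.1(c) so that distinct $h$-blocks get disjoint intervals, for every $h$. Then each level has load at most $k$.

Let $q_h=\lceil2^{(h+1)/2}\rceil$. Group $X_h$ by phase length into at most $q_h$ classes of size at most $kq_h$. As in Theorem 5.2, a class of $\mu$ trains contains a matching of at least $\mu-k$ forward arcs. Each weighs at least the minimum of the class.

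The union of these matchings is acyclic by Lemma 5.1. On level $h$, rounding loses at most $kq_h\hat t$, and so do the missing arcs. The total loss is at most
$$2k\hat t\sum_{h=0}^L q_h=O(k2^{L/2}\hat t)=O(\hat t\sqrt{nk}).\qquad∎$$

### 6.3 Arbitrary Acceleration and Braking Times

In general, a train may brake in one class and accelerate in another, so the classes cannot be treated separately. We need a layout in which arrivals and departures of all phase lengths are spread evenly over time.

**Theorem 6.3.** *There is an absolute constant $C$ such that, for every fleet, every period $T$, and every $R\ge0$,*
$$\mathrm{opt}(U_R)\ \ge\ \frac R{R+1}\,W-C\,\hat t\sqrt{nk}\,\log_2\frac{2n}k .$$
*A randomized polynomial-time algorithm attains this bound in expectation. Moreover, $W-\Phi\le C\,\hat t\sqrt{nk}\log_2(2n/k)$.*

The proof uses the following balancing lemma.

**Lemma 6.4.** *Let $B_1,\dots,B_p$ be disjoint subsets of a linearly ordered set, each of size at most $b$, with total size at most $2^Lb$. One can sample signs $\varepsilon\in\{-1,1\}^p$ in polynomial time such that every interval $Q$ of the ordered set satisfies*
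$$\mathbb E\Big(\sum_r\varepsilon_r|B_r\cap Q|\Big)^2\le64\,b^2(L+1).$$

*Proof.* We maintain $y\in[-1,1]^p$, starting from $y=0$. Call $B_r$ *live* if $|y_r|<1$. We perform rounds $g=L,L-1,\dots,0$. At the start of round $g$, the live sets have total size at most $2^gb$.

Cut their union, in the given order, into groups of $2b$ elements and at most one smaller last group. There are at most $\lfloor2^{g-1}\rfloor$ full groups. Consider the polytope of vectors in $[-1,1]^p$ that agree with $y$ on the non-live coordinates and preserve $\sum_ry_r|B_r\cap\Gamma|$ for each full group $\Gamma$. Write $y$ as a convex combination of vertices, and replace it by a vertex drawn with these probabilities.

A vertex has at most $\lfloor2^{g-1}\rfloor$ live coordinates. This maintains the invariant, and after round 0 the vector $y$ consists of signs.

In each round, only the first and the last group meeting $Q$ can contribute to the change of $\sum_ry_r|B_r\cap Q|$. They have at most $4b$ elements together, so the change is at most $8b$ in absolute value. Its conditional mean is zero. The second moments of the $L+1$ changes therefore add up. ∎

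*Proof of Theorem 6.3.* Let $\kappa=\lceil L/2\rceil$ and $d(h)=\max\{h-\kappa,0\}$. A *window of depth $d$* is an interval $[r2^{-d},(r+1)2^{-d}]\subseteq[0,1]$ with integer $r$. We give each $h$-block a window of depth $d(h)$ inside the window of its parent. By Lemma 6.1(c), this defines a layout. An event inherits the level and the window of its train. Its *kind* is arrival or departure.

*Step 1: Choosing the windows.* Take $\omega_h=(L+1-h)^2$ copies of each event of level $h$. Order all copies by level, then by kind, then by phase length. By Lemma 6.1(b), a $g$-block owns at most
$$\sum_{h=g}^L2\omega_h\,k2^{h-g+1}\le4s_g\sum_{r\ge0}(r+1)^22^{-r}=48s_g$$
copies. Likewise, there are at most $48s_0\le2^L\cdot48s_g$ copies in total.

All $g$-blocks with $g\le\kappa$ get the window $[0,1]$. For $g=\kappa+1,\dots,L$ and each window $I$ of depth $d(g)-1$, consider the $g$-blocks whose parent has window $I$. Apply Lemma 6.4 to their sets of copies with $b=48s_g$. Give each block the left or right half of $I$ according to its sign.

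*Step 2: The windows are evenly filled.* Fix a level $h$, a kind, and a threshold $\theta\in[0,\hat t]$. Let $N(\theta)$ count the events of this level and kind with $t_e>\theta$. For a window $I$ of depth at most $d(h)$, let $N_I(\theta)$ count those among them whose window lies in $I$. We claim that
$$\mathbb E\sum_{I\text{ of depth }d(h)}\big|N_I(\theta)-2^{-d(h)}N(\theta)\big|\le\frac{192\,s_\kappa(L+1)}{\omega_h}.\tag2$$

Choose $\xi\in[0,1)$ uniformly and independently of Step 1. For $0\le d\le d(h)$, put $Z_d=2^dN_I(\theta)$, where $I$ is the window of depth $d$ containing $\xi$. Here and below, a boundary point is assigned to the window on its right. The left side of (2) equals $\mathbb E|Z_{d(h)}-Z_0|$.

For every outcome of Step 1, the sequence $(Z_d)$ is a martingale with respect to $\xi$. If $I'$ and $I''$ are the halves of the window of depth $d-1$ containing $\xi$, then
$$|Z_d-Z_{d-1}|=2^{d-1}|N_{I'}(\theta)-N_{I''}(\theta)|.$$
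The copies of the counted events form an interval of the ordered set, and each event has $\omega_h$ copies. Conditioning on $\xi$ and on the choices for $g<\kappa+d$, Lemma 6.4 gives
$$\mathbb E(Z_d-Z_{d-1})^2\le\Big(\frac{2^{d-1}\cdot8\cdot48\,s_{\kappa+d}}{\omega_h}\Big)^2(L+1)=\Big(\frac{192\,s_\kappa}{\omega_h}\Big)^2(L+1).$$
There are at most $L$ increments, and they are orthogonal. The Cauchy–Schwarz inequality now yields (2).

Let $\Delta$ be the sum inside the expectation in (2), integrated over $\theta\in[0,\hat t]$ and summed over all levels and both kinds. Since $\sum_h1/\omega_h<2$, we obtain
$$\mathbb E\,\Delta\le768\,\hat t\,s_\kappa(L+1).\tag3$$

*Step 3: Substitutes.* For each event $e$ and each $\xi\in[0,1)$, we define a substitute $\varphi(e,\xi)$ whose window contains $\xi$. Fix a level $h$ and a kind. Let $d=d(h)$, and let $I$ be the window of depth $d$ containing $\xi$.

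List all events of this level and kind as $e_1,e_2,\dots$, and those with window $I$ as $e'_1,e'_2,\dots$, both by non-increasing phase length. Continue the second list with dummies of phase length 0. Set
$$\varphi(e_r,\xi)=e'_{\lceil r/2^d\rceil}.$$
A real event $e'$ substitutes for at most $2^d$ events, each on an interval of length $2^{-d}$. Hence
$$\sum_e\operatorname{length}\{\xi\mid\varphi(e,\xi)=e'\}\le1.\tag4$$
Furthermore, $t_{e_r}>\theta\ge t_{\varphi(e_r,\xi)}$ holds exactly if $2^dN_I(\theta)<r\le N(\theta)$. Integrating over $\theta$ and $\xi$ gives
$$\sum_e\int_0^1\big(t_e-t_{\varphi(e,\xi)}\big)^+\,d\xi\le\Delta.\tag5$$

*Step 4: The matching.* Call the energy arc from the departure of $\ell$ to the arrival of $\ell'$ *admissible* if $\alpha_{\ell'}-\beta_\ell\ge1/(R+1)$. A matching of admissible arcs is acyclic. Since all $\beta_\ell>0$ and all $\alpha_\ell<1$, its depth is at most $R$.

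Let $M^*$ be a perfect matching of weight $W$, and let $\lambda_e$ be the length of the window of $e$. For $ji\in M^*$, put
$$\delta_{ji}=\lambda_j+\lambda_i+\frac1{R+1}.$$
For every $\xi$ with $0\le\xi<1-\delta_{ji}$, place mass $d\xi$ on the arc from $j'=\varphi(j,\xi)$ to $i'=\varphi(i,\xi+\delta_{ji})$, unless one end is a dummy.

The window of $j'$ ends no later than $\xi+\lambda_j$, and that of $i'$ starts no earlier than $\xi+\delta_{ji}-\lambda_i$. The arc is thus admissible. By (4), the masses form a fractional matching. We also have
$$\min\{t_{j'},t_{i'}\}\ge\rho_{ji}-(t_j-t_{j'})^+-(t_i-t_{i'})^+,$$
including the case of a dummy. By (5), the fractional matching has weight at least
$$\sum_{ji\in M^*}(1-\delta_{ji})\rho_{ji}-\Delta\ \ge\ \frac R{R+1}W-\hat t\sum_e\lambda_e-\Delta .$$
The bipartite matching polytope is integral, so a maximum-weight matching of admissible arcs is at least as heavy.

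By Lemma 6.1(b),
$$\sum_e\lambda_e\le2\sum_{h=0}^Lk2^{h+1-d(h)}\le4k2^\kappa(L+1).$$
Our choice of $\kappa$ gives $k2^\kappa\le2\sqrt{nk}$ and $s_\kappa\le\sqrt{2nk}$. With (3), the expected weight is therefore at least
$$\frac R{R+1}W-1100\,\hat t\sqrt{nk}\,(L+1),$$
and $L+1\le2\log_2(2n/k)$.

The algorithm performs Step 1, computes this matching, and applies Lemma 3.2. The bound on $\Phi$ follows by letting $R\to\infty$. ∎

These timetables remain feasible under any upper bounds of at least $U_R$ on the waiting activities. We also obtain a characterization of the transfer graphs for which connections cost almost no energy.

**Corollary 6.5.** *Consider a sequence of stations with symmetric transfers and $n\to\infty$. The supremum of $(W-\Phi)/(n\hat t)$ over all fleets tends to zero if and only if the treewidth of $G$ is $o(n)$.*

*Proof.* Sufficiency follows from Theorem 6.3. For necessity, let all phase lengths equal 1 and apply Theorem 5.2, using that the pathwidth is at least the treewidth. ∎

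### 6.4 A Lower Bound

When the transfer graph is a path, a uniform fleet loses at most two phases. Without transfers, any fleet loses at most one. The case $b=1$ below shows that a mixed fleet on a path can lose $\Omega(\sqrt n)$ phases.

**Theorem 6.6.** *Let $b\ge1$ and $q\ge2$ be integers, and put $n=bq^2$ and $k=2b$. There is a station with $n$ trains, symmetric transfers, and pathwidth less than $k$ such that*
$$W-\Phi\ge\hat t\sqrt{nk}/600 .$$
*Each train has equal acceleration and braking times, and all phase lengths lie in $[\hat t/2,\hat t]$.*

*Proof.* Let $N=q^2$, and divide the trains into groups $V_1,\dots,V_N$ of size $b$. Add transfers in both directions between any two trains in the same group or in consecutive groups. The bags $V_v\cup V_{v+1}$ show that the pathwidth is less than $2b$.

Choose colors $\chi(v)\in[q]$ independently and uniformly, and give all events of $V_v$ the phase length $q+\chi(v)$. Then $\hat t\sqrt{nk}\le2\sqrt2\,n$. It suffices to show that $W-\Phi\ge n/200$ with positive probability.

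Suppose that an acyclic matching $M$ has $W-\rho(M)<n/200$. Let it have $p$ chains and $c$ arcs between trains of different colors. We have $W=\sum_\ell t_\ell$. Summing $\min\{x,y\}=(x+y-|x-y|)/2$ along the chains gives
$$pq+c/2\le W-\rho(M)<n/200.\tag6$$

Take a layout as in Lemma 5.1. The point $y_v=\max_{\ell\in V_v}\alpha_\ell$ lies in all intervals of $V_v$, and these points are distinct. Sort the groups by $y_v$ and cut the list into $q$ *epochs* of $q$ groups each. Let $\eta(v)\in[q]$ be the epoch of $V_v$, and let $S_r$ be the set of colors in epoch $r$. We prove
$$\sum_{r=1}^q|S_r|\le\frac N{100},\qquad\sum_{v=1}^{N-1}|\eta(v+1)-\eta(v)|\le N.\tag7$$

The epochs do not decrease along a chain. They therefore cut the chains into at most $pq$ segments, and there are at most $pq+c$ pairs of a segment and a color on it. The $b$ trains of a group lie on different chains. Hence each color of $S_r$ occurs on at least $b$ segments of epoch $r$. By (6), we get $b\sum_r|S_r|\le pq+c<n/100$, which is the first inequality.

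For the second, take a point $y$ strictly between two consecutive epochs. Suppose that $y_v<y<y_{v'}$ with $|v-v'|=1$. Then all intervals of $V_v$ contain $y$, or all intervals of $V_{v'}$ do. Otherwise two adjacent trains would have disjoint intervals. At most $p$ intervals contain $y$, so at most $2p/b$ pairs of consecutive groups are separated by $y$. Summing over the $q-1$ epoch boundaries gives at most $2pq/b\le N$.

It remains to count. Fix a map $\eta\colon[N]\to[q]$ with fibers of size $q$ and sets $S_1,\dots,S_q\subseteq[q]$ that satisfy (7). By the inequality of arithmetic and geometric means,
$$\Pr\big[\chi(v)\in S_{\eta(v)}\text{ for all }v\big]=\prod_{r=1}^q\Big(\frac{|S_r|}q\Big)^q\le100^{-N}.$$
The map $\eta$ is determined by $\eta(1)$ and by the signs and absolute values of its increments. This leaves at most $q\,2^{N-1}\binom{2N-1}{N-1}\le16^N$ choices. There are at most $2^N$ choices for the sets. So $M$ exists with probability at most $(32/100)^N<1$. ∎

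## 7 The Shape of the Pareto Front

Beyond $\Phi$, connections must be broken. By (1), $m$ synchronized pairs break a triangular pattern of up to $\binom{m+1}2$ activities. We show that the cost grows at least at this rate for every demand.

**Theorem 7.1.**

(a) *For a uniform fleet, $f(mt)\big/\binom{m+1}2$ is non-decreasing in $m\in[n]$.*

(b) *For every fleet, $z\in[0,W]$, and $p\in[0,1]$, we have $f\big(pz-3\lceil\sqrt n\,\rceil\hat t\big)\le p^2f(z)$.*

*Proof.* Take a plan $(M,F)$, numbered as in (1), and partition $M$ into classes. For a class with indices $r_1<\dots<r_\mu$, regroup its events into the $\mu+1$ *links*
$$\{j_{r_1}\},\ \{i_{r_1},j_{r_2}\},\ \dots,\ \{i_{r_{\mu-1}},j_{r_\mu}\},\ \{i_{r_\mu}\}.$$
Select $\nu$ of these links uniformly at random, independently for different classes. For any two consecutive selected links of a class, join the departure of the first to the arrival of the second. This gives at least $\nu-1$ arcs $j_si_r$ for the class, each with $s\le r$.

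Number all new arcs by increasing $s$, and let $F'$ be the smallest set that satisfies (1) for this numbering. An activity $i_rj_{s'}\in F'$ has $s'\le s\le r$, where $j_si_r$ is a new arc. It therefore belongs to $F$. Its ends lie in two distinct selected links, because within a link the arrival has the smaller index.

For (a), let $m'\le m$. Start from an optimal plan with exactly $m$ arcs, use a single class, and take $\nu=m'+1$. Two given links are both selected with probability $\binom{m'+1}2\big/\binom{m+1}2$. The expected cost of the new plan is at most this fraction of $w(F)$.

For (b), start from an optimal plan for $z$, and put $g=\lceil\sqrt n\,\rceil$. Group $M$ by weight into at most $g$ classes of size at most $g$, and take $\nu=\lfloor p(\mu+1)\rfloor$. Two given links are both selected with probability at most $p^2$. Each class yields at least $p\mu-2$ arcs, each weighing at least the class minimum. The new weight is thus always at least $p(z-g\hat t)-2g\hat t\ge pz-3g\hat t$. ∎

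Combining Theorem 3.4(d), Theorem 7.1(b), Lemma 3.3, and Lemma 3.2, in this order, gives a statement about the actual travel time.

**Corollary 7.2.** *For every period $T$ and all $R\ge0$, $z\in[0,W]$, and $p\in[0,1]$,*
$$Y\Big(pz-3\hat t\Big(\lceil\sqrt n\,\rceil+\frac n{\sqrt{R+1}}\Big)\Big)\le p^2\,Y(z)+(U_R+2\hat t)\,w(A).$$

Part (a) of Theorem 7.1 has a converse.

**Proposition 7.3.** *For any $0\le c_1\le\dots\le c_\mu$, there is a station with a uniform fleet and symmetric transfers such that $f(mt)=c_m\binom{m+1}2$ for all $m\in[\mu]$.*

*Proof.* Take groups $V_1,\dots,V_\mu$ with $|V_h|=h+1$. Within $V_h$, add all transfers with weight $c_h$, omitting them if $c_h=0$. Add all transfers between different groups. Give these and all waiting activities a weight larger than $c_\mu\binom{\mu+1}2$, and call them *heavy*.

Joining the trains of $V_m$ one after another gives a plan with $m$ arcs and cost $c_m\binom{m+1}2$.

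Conversely, a plan with $m$ arcs and at most this cost breaks no heavy activity. Number it as in (1). The pairs $(i_m,j_s)$ and $(i_r,j_1)$ force all its events into one group $V_h$. The events $j_1,\dots,j_m,i_m$ belong to distinct trains, so $h\ge m$. Each of the $\binom{m+1}2$ pairs with $s\le r$ then costs $c_h\ge c_m$. ∎

*Remark.* In the Ostkreuz study of [RJLS26], synchronizing all 14 pairs raises the travel time by about 17.8%, while half of that overlap needs less than 4%. The ratio is below $\binom82/\binom{15}2\approx0.27$, in agreement with Theorem 7.1(a). That instance has dwell bounds and track constraints, so the theorem suggests an explanation but does not formally apply to it.

## 8 Conclusion and Outlook

The energy that a station gives up for its connections is governed by the width of its transfer graph. Identical trains lose exactly $\mathrm{dpw}(D)+1$ phases. For mixed fleets, the worst-case loss is $\sqrt{nk}$ phases up to a logarithmic factor. Beyond the connection-preserving overlap, the weight of the broken connections grows at least quadratically, in the sense of Theorem 7.1.

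We have not determined whether the logarithm in Theorem 6.3 is needed. Its constant is also large, so the theorem describes growth rates and gives no useful numerical guarantee for small stations. Headway constraints and individual tight dwell bounds are natural next steps.
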